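# Pattern Languages Over Groups: Learnability, Nilpotency and Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article relates the learnability of the pattern languages over a group to the structure of the group. Let $G$ be a finitely generated group which is linear, virtually soluble or hyperbolic. It is shown that the language $G$ has a tell-tale among the pattern languages over $G$ iff $G$ is finite-by-nilpotent; so this condition is necessary for learning from positive data. If, in addition, $G$ does not contain the integer Heisenberg group, then its pattern languages are learnable iff its centre has finite index. Nilpotency alone does not suffice: the pattern languages over the unitriangular group $\mathrm{UT}_n(\mathbb Z)$ are learnable iff $n\le 3$. For patterns with finitely many equations as side conditions, all finitely generated groups are classified: learning is possible iff the centre has finite index. Finally, an infinitely generated automatic group is constructed whose pattern languages are explanatorily but not iteratively learnable. This answers a question of Hölzl, Jain and Stephan.

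## 1 Introduction

In Gold's model [7], a learner receives the elements of an unknown language in arbitrary order and has to settle on a correct description of it. Angluin [2] identified the main obstacle. Every language of a learnable class must have a *tell-tale*, a finite subset which lies in no proper sublanguage from the class. The pattern languages are a standard test case. Over strings, the non-erasing ones are learnable [3], while Reidenbach [17] showed that the erasing ones of Shinohara [20] are not learnable over a binary alphabet. Patterns with relations between their variables were introduced by Geilke and Zilles [6]; see Mousawi and Zilles [13] for recent work.

Hölzl, Jain and Stephan [8] carried the subject over to groups. Here a pattern language is the image of a word map with constants. They worked with automatic groups, in the sense that a finite automaton verifies the multiplication. They proved that the pattern languages are learnable over finitely generated Abelian groups, but not over the infinite dihedral group. A finitely generated group is automatic only if it is virtually Abelian [14], so these results do not reach free groups or most matrix groups. They also leave open which algebraic property separates the positive examples from the negative ones.

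The present article shows that learnability forces a form of nilpotency. Theorem 13 applies to every finitely generated group $G$ whose pattern languages are learnable. It states that $G$ has a subgroup of finite index all of whose finite quotients are nilpotent. It also states that every linear or virtually soluble quotient of $G$ is finite-by-nilpotent and that $G$ has no acylindrically hyperbolic quotient. For finitely generated linear, virtually soluble or hyperbolic groups, Theorem 14 gives an equivalence: the language $G$ has a tell-tale iff $G$ is finite-by-nilpotent. Thus no learner, recursive or not, exists for a non-Abelian free group of finite rank, $\mathrm{SL}_n(\mathbb Z)$ with $n\ge2$, the lamplighter group or a non-Abelian crystallographic group. The same holds for every finitely generated group which maps onto one of these.

Section 4 treats patterns with equations as side conditions, a model proposed for further study in [8]. Theorem 16 classifies all finitely generated groups: these languages are learnable iff the centre has finite index. Corollary 17 obtains the same criterion for ordinary patterns over those groups of Theorem 14 which do not contain the Heisenberg group $\mathrm{UT}_3(\mathbb Z)$. This exception is needed, as Theorem 19 shows that the pattern languages over $\mathrm{UT}_n(\mathbb Z)$ are learnable exactly for $n\le3$. For ordinary patterns, the nilpotent groups are not classified here.

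Section 6 addresses the question from [8] of whether, over an automatic group, explanatory learnability of the pattern languages implies iterative learnability. By Corollary 17 it does for finitely generated groups. By Theorem 23 it does not in general.

## 2 Preliminaries

The identity of a group is denoted by $\varepsilon$. Let $a^b=b^{-1}ab$, $[a,b]=a^{-1}a^b$ and $[a,b,c]=[[a,b],c]$; longer commutators and commutators of subgroups are bracketed in the same way. The centraliser of $T$ is $C(T)$. The upper and lower central series of $G$ are $Z_i(G)$ and $\gamma_i(G)$. A group is *linear* if it embeds into $\mathrm{GL}_n(K)$ for some $n$ and some field $K$. It has a property *virtually* if a subgroup of finite index has it.

A group is *finite-by-nilpotent* if it has a finite normal subgroup with nilpotent quotient. By theorems of Baer and Hall [19, Section 14.5], this holds iff some $Z_c(G)$ has finite index. The condition is stronger than virtual nilpotency, as the infinite dihedral group shows. Standard facts from group theory can be found in [19].

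As in [8], a group is *automatic* if its elements can be coded by the words of a regular language such that a finite automaton, reading three words synchronously, recognises the graph of the multiplication.

**Definition 1 (Hölzl, Jain and Stephan [8]).** A *pattern* over $G$ is a word $\pi$ in variables, their inverses and constants from $G$. Its language $L(\pi)$ is the set of its values as the variables range over $G$. The class of these languages is $\mathbf{Pat}(G)$.

Given further patterns $\rho_1,\ldots,\rho_l$, which may contain additional variables, $L(\pi\colon\rho_1=\cdots=\rho_l=\varepsilon)$ is the set of values of $\pi$ under the substitutions satisfying these *side conditions*. The class of all non-empty languages of this form is $\mathbf{Rel}(G)$.

Note that $\mathbf{Pat}(G)\subseteq\mathbf{Rel}(G)$, that both classes are closed under translation and that $G=L(x)$.

**Definition 2 (Gold [7], Wiehagen [23]).** A *text* for $L$ is an infinite sequence which lists exactly the elements of $L$, with repetitions and pauses allowed. A *learner* maps finite initial segments of texts to indices of languages. It *learns* a class if, on every text for a member $L$, its outputs converge to one index of $L$. It is *iterative* if each output depends only on the previous output and the current datum.

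A class is *explanatorily learnable* (**Ex**-learnable) if a recursive learner learns it using a uniformly recursive hypothesis space. It is *iteratively learnable* if this learner can be taken to be iterative.

All negative results below hold for non-recursive learners and arbitrary hypothesis spaces. The positive results concern groups with solvable word problem.

A *tell-tale* for $L$ in a class $\mathcal L$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal L$ satisfies $D\subseteq L'\subsetneq L$. Tell-tales are assumed to be non-empty. If some finite $D\subseteq L$ lies in only finitely many sublanguages of $L$ from $\mathcal L$, then $D$ can be enlarged to a tell-tale.

**Fact 3 (Angluin [2]).** *If some learner, recursive or not, learns $\mathcal L$, then every member of $\mathcal L$ has a tell-tale in $\mathcal L$.*

**Fact 4 (Hölzl, Jain and Stephan [8, Theorem 8]).** *If $G$ is automatic and every member of $\mathbf{Pat}(G)$ has a tell-tale, then $\mathbf{Pat}(G)$ is **Ex**-learnable.*

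Let $e(\pi)\ge0$ be the greatest common divisor of the exponent sums of the variables in $\pi$. The following is the usual step in solving equations in nilpotent groups; compare Shmel'kin [21].

**Lemma 5.** *Let $K$ be a normal subgroup of $G$ with $L(\pi)K=L(\pi)$ and let $z$ be central modulo $K$. Then $L(\pi)z^{e(\pi)}=L(\pi)$.*

**Proof.** Write $e(\pi)=\sum_j m_je_j$, where $e_j$ is the exponent sum of $x_j$. Multiplying the value of each $x_j$ by $z^{m_j}$ multiplies the value of $\pi$ by $z^{e(\pi)}$ modulo $K$. The same applies to $z^{-1}$. ☐

## 3 A characterisation

A tell-tale for $G$ in $\mathbf{Pat}(G)$ is a finite set $D$ such that every pattern which attains all values in $D$ is surjective. This section determines what the existence of such a set says about $G$.

The first step is to find a consequence which passes to quotients. It uses iterated commutators to produce words that vanish on a given finite set, a device known from [4, 12]. Let $G[x]$ be the free product $G*\langle x\rangle$. For $g\in G$, let $K_g$ be the normal closure of $xg^{-1}$ in $G[x]$; it consists of the $f$ with $f(g)=\varepsilon$.

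**Definition 6.** For $d=(d_1,\ldots,d_n)\in G^n$ with $n\ge1$, let
$$J(d)=[G[x],K_{d_1},\ldots,K_{d_n}].$$
Call $d$ a *test tuple* for $G$ if $L(xf)=G$ for all $f\in J(d)$.

**Lemma 7.** *If $\{d_1,\ldots,d_n\}$ is a tell-tale for $G$ in $\mathbf{Pat}(G)$, then $(d_1,\ldots,d_n)$ is a test tuple. Epimorphisms map test tuples to test tuples.*

**Proof.** Each $f\in J(d)$ lies in every $K_{d_i}$. So $xf$ takes the value $d_i$ at $d_i$, which gives the first claim.

An epimorphism $\varphi\colon G\to Q$ extends to an epimorphism $G[x]\to Q[x]$. The extension maps $K_g$ onto $K_{\varphi(g)}$ and hence $J(d)$ onto $J(\varphi(d))$. It also maps surjective patterns to surjective patterns. ☐

**Proposition 8.** *If a finite group $Q$ has a test tuple of length $n$, then the centraliser of every chief factor of $Q$ has index at most $n$.*

**Proof.** By Lemma 7, it suffices to consider a minimal normal subgroup $V$. Let $d$ be the test tuple and suppose that $C(V)$ has index greater than $n$. Choose $g$ outside all the cosets $C(V)d_i$ and let $N_i$ be the normal closure of $gd_i^{-1}$. Then $[V,N_i]$ is a non-trivial normal subgroup of $Q$ inside $V$, so $[V,N_i]=V$.

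Fix $v\in V-\{\varepsilon\}$. Evaluation at $g$ is an epimorphism $Q[x]\to Q$. It maps $K_{d_i}$ onto $N_i$ and $K_{gv}$ onto $V$. Therefore it maps $[K_{gv},K_{d_1},\ldots,K_{d_n}]$ onto $[V,N_1,\ldots,N_n]=V$.

Choose $f$ in this subgroup with $f(g)=v$. Then $f\in J(d)$ and $f(gv)=\varepsilon$. So $xf$ takes the value $gv$ both at $g$ and at $gv$. As $Q$ is finite, $xf$ is not surjective, a contradiction. ☐

Proposition 8 gives no information when a fixed finite group acts on larger and larger modules. The next proposition covers this case. Like [8, Theorem 18], it uses commutators which take only few values.

**Proposition 9.** *Suppose $G$ has a tell-tale $D$ of size $n$ in $\mathbf{Pat}(G)$. Let $Q$ be a finite quotient of $G$ with an Abelian normal subgroup $V$ of index $m$. If $|V|$ is coprime to $m$ and $V\cap Z_1(Q)=\{\varepsilon\}$, then $|V|\le m^{mn}$.*

**Proof.** Let $T\subseteq G$ consist of $m$ elements whose images form a transversal of $V$. Choose $k$ with $km^2\equiv1\pmod{|V|}$. With products taken in a fixed order, let
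$$\tau(x)=\prod_{t\in T}[x^m,t]^k,\qquad \sigma_d=\prod_{t\in T}[d^m,y_{d,t}]^k,\qquad \pi=x\,\tau(x)\prod_{d\in D}\sigma_d^{-1},$$
where the $y_{d,t}$ are distinct variables. For $d\in D$, substitute $d$ for $x$, $t$ for each $y_{d,t}$ and $\varepsilon$ for the other variables. The resulting value is $d$. Hence $L(\pi)=G$, and $\pi$ is also surjective when evaluated in $Q$.

In $Q$, all $m$-th powers lie in $V$, and so do all values of $\tau$ and $\sigma_d$. Thus $\pi$ takes a value in $V$ only if $x$ does. Write $V$ additively. For $v\in V$, the sum $\sum_t v^t$ is central in $Q$ and therefore $0$. So
$$\tau(v)=km\sum_{t\in T}(v^t-v)=-km^2v=-v.$$
Thus $x\tau(x)$ is trivial on $V$, and every element of $V$ is a value of $\prod_d\sigma_d^{-1}$. This product depends only on the cosets modulo $V$ of its $mn$ variables. It therefore has at most $m^{mn}$ values. ☐

For hyperbolic groups, finite quotients are replaced by a version of Merzlyakov's theorem. Non-elementary hyperbolic groups are acylindrically hyperbolic [15]. Every acylindrically hyperbolic group has an acylindrically hyperbolic quotient without non-trivial finite normal subgroups [9]. The following is the case of one equation in the theorem of André and Fruchter on formal solutions.

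**Fact 10 (André and Fruchter [1]).** *Let $Q$ be acylindrically hyperbolic without non-trivial finite normal subgroups. If $\pi\in Q[x]$ and $L(\pi)=Q$, then there is $u\in Q[x]$ such that $\pi(u)=x$ holds in $Q[x]$.*

**Proposition 11.** *No acylindrically hyperbolic group has a test tuple.*

**Proof.** By Lemma 7, it suffices to consider $Q$ as in Fact 10. Write the elements of $Q[x]$ as reduced words whose letters are $x^{\pm1}$ and the non-trivial elements of $Q$. Let $\|w\|$ be the number of letters $x^{\pm1}$ in $w$.

It is first shown that $\pi(u)=x$ implies $\|\pi\|=1$. The exponent sum of $u$ is $\pm1$. Write $u=awb$, where $a,b\in Q$ and $w$ begins and ends with a letter $x^{\pm1}$. The substitution $x\mapsto axb$ preserves $\|\cdot\|$, since neither it nor its inverse increases it. So one may assume that $u=w$.

Write $w$ as a concatenation $tvt^{-1}$ with $t$ as long as possible. The word $v$ contains a letter $x^{\pm1}$, as its exponent sum is non-zero. In a power of $v$, adjacent letters from $Q$ may merge, but none cancel. Hence, for $k\ne0$, the reduced form of $w^k$ begins and ends with a letter $x^{\pm1}$ and satisfies $\|w^k\|\ge|k|$. Substituting these forms into the reduced word $\pi$ causes no further cancellation. So $1=\|\pi(w)\|\ge\|\pi\|\ge1$.

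Now let $d$ be any tuple. The centraliser of a non-trivial element of $Q*\mathbb Z$ is cyclic or lies in a conjugate of a factor, so it contains no non-trivial normal subgroup. Hence two non-trivial normal subgroups never commute, and $J(d)$ contains some $f\neq\varepsilon$. As $f$ has exponent sum $0$, it is not a power of $x$. After conjugating by a large power of $x$, one has $\|f\|\ge3$ and so $\|xf\|\ge2$. By Fact 10, $L(xf)\ne Q$. ☐

**Fact 12 (Platonov [16], Wehrfritz [22], Robinson [18]).** *A finitely generated linear or soluble group is nilpotent if all its finite quotients are nilpotent.*

**Theorem 13.** *Let $G$ be finitely generated and suppose that $G$ has a tell-tale in $\mathbf{Pat}(G)$. Then the following hold.*

*(a) $G$ has a normal subgroup $C$ of finite index all of whose finite quotients are nilpotent.*

*(b) Every linear or virtually soluble quotient of $G$ is finite-by-nilpotent.*

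*(c) $G$ has no acylindrically hyperbolic quotient.*

**Proof.** Let $n$ be the size of the tell-tale. Part (c) follows from Lemma 7 and Proposition 11.

For (a), let $C$ be the intersection of the normal subgroups of index at most $n$. There are finitely many of these, so $C$ has finite index. Every subgroup of finite index in $C$ contains a normal subgroup $K$ of finite index in $G$. By Lemma 7 and Proposition 8, $C/K$ centralises every chief factor of $G/K$. So a chief series of $G/K$ passing through $C/K$ gives a central series of $C/K$, which is therefore nilpotent.

For (b), let $H$ be such a quotient. The image of $C$ in $H$ is finitely generated and has only nilpotent finite quotients. In particular, it is soluble if it is virtually soluble. By Fact 12 it is nilpotent. Hence $H$ has a torsion-free nilpotent normal subgroup $N$ of some finite index $m$.

Let $A=N/\gamma_2(N)$ and let $p>m^{mn}$ be a prime; then $p$ does not divide $m$. By Maschke's theorem, the $H/N$-module $A/pA$ is a direct sum $F\oplus V$, where $F$ is the set of fixed points and $V$ has no non-zero fixed point. Factoring out the preimage of $F$ in $N$ gives a finite quotient of $H$ to which Proposition 9 applies. So $|V|<p$, which means $V=0$. Thus $H$ acts trivially on $A/pA$ for all large primes $p$, and therefore on $A\otimes\mathbb Q$.

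Each $\gamma_i(N)/\gamma_{i+1}(N)$ is an equivariant image of a tensor power of $A$. So $H$ acts trivially on it modulo torsion. Let $I_i$ be the subgroup of those elements of $N$ which have a positive power in $\gamma_i(N)$. The factor $I_i/I_{i+1}$ is torsion-free Abelian and contains the image of $\gamma_i(N)$ with finite index, so $H$ acts trivially on it. As $N$ is torsion-free and nilpotent, $I_{c+1}$ is trivial for some $c$. Hence $N=I_1\subseteq Z_c(H)$, and $H$ is finite-by-nilpotent. ☐

**Theorem 14.** *Let $G$ be a finitely generated group which is linear, virtually soluble or hyperbolic. Then $G$ has a tell-tale in $\mathbf{Pat}(G)$ iff $G$ is finite-by-nilpotent. In particular, no learner learns $\mathbf{Pat}(G)$ unless $G$ is finite-by-nilpotent.*

**Proof.** A hyperbolic group is virtually cyclic or acylindrically hyperbolic. So the condition is necessary by Theorem 13.

Conversely, let $Z_c(G)$ have finite index. If $G$ is finite, it is its own tell-tale. Otherwise $G$ has an infinite nilpotent quotient, and so there is an epimorphism $\varphi\colon G\to\mathbb Z$. Let $D$ consist of a transversal of $Z_c(G)$ together with two elements which $\varphi$ maps to $0$ and $1$.

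Suppose $D\subseteq L(\pi)$. Since $\varphi(L(\pi))$ is a coset of $e(\pi)\mathbb Z$, one has $e(\pi)=1$. By Lemma 5 and induction, $L(\pi)Z_i(G)=L(\pi)$ for all $i$. Hence $L(\pi)\supseteq DZ_c(G)=G$.

The last claim follows from Fact 3. ☐

## 4 Learning patterns with side conditions

With side conditions, no assumption beyond finite generation is needed. The positive direction extends the learners of [8] for Abelian groups.

**Proposition 15.** *If $G$ is finitely generated and its centre has finite index, then $\mathbf{Rel}(G)$ and $\mathbf{Pat}(G)$ are iteratively learnable.*

**Proof.** Let $A\cong\mathbb Z^r$ be a central subgroup of finite index $m$, written additively. The transfer $\theta(g)=g^m$ is a homomorphism $G\to A$. Its kernel meets $A$ trivially and is therefore finite.

Consider $L=L(\pi\colon\rho_1=\cdots=\rho_l=\varepsilon)$ with variables $x_1,\ldots,x_k$. Let $R$ be the integer matrix of exponent sums of the $\rho_i$ and let $e$ be the vector of exponent sums of $\pi$. Define $s\ge0$ by $s\mathbb Z=\{e\cdot a\colon a\in\mathbb Z^k,\ Ra=0\}$. Then
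$$\{e\cdot a\colon a\in A^k,\ Ra=0\}=sA.$$

Multiplying a solution of the side conditions by a tuple $a\in A^k$ with $Ra=0$ gives another solution. So $L$ is a union of cosets of $sA$. On the other hand, the images under $\theta$ of two solutions differ by such a tuple. So $\theta(g)-\theta(h)\in sA$ for all $g,h\in L$.

As long as all data have the same image under $\theta$, the learner conjectures the set of data seen. Suppose that two data with different images appear. The learner then computes the greatest common divisor $c>0$ of the coordinates of the difference of these images. From then on, it conjectures the union of those cosets of $cA$ which contain a datum. The hypothesis records $c$ and these cosets, so no other memory is needed.

If $\theta$ is constant on $L$, then $L$ is finite and is learnt in the first phase. Otherwise $s$ divides $c$. Then $L$ is a union of some of the finitely many cosets of $cA$ and is learnt in the second phase. ☐

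The learner can also be made class-preserving, as is required for iterative learners in [8]. After fixing the cosets modulo $A$ of the variables, the side conditions become linear systems over $\mathbb Z$. So one can compute each language as a finite union of cosets and compare it with the conjectured set. The learner now also stores a pointer into an effective list of the class. It resets the pointer when the conjectured set changes, and advances it in every other step in which the two languages differ. It outputs the listed language, padded with its memory.

**Theorem 16.** *For every finitely generated group $G$, the following are equivalent:*

*(a) $G$ has a tell-tale in $\mathbf{Rel}(G)$;*

*(b) some learner, recursive or not, learns $\mathbf{Rel}(G)$;*

*(c) $\mathbf{Rel}(G)$ is iteratively learnable;*

*(d) the centre of $G$ has finite index.*

**Proof.** By Proposition 15 and Fact 3, it remains to derive (d) from (a). Let $D=\{d_1,\ldots,d_n\}$ be a tell-tale for $G$. For a finite set $T\subseteq G$ and $v\in C(T)$, consider the language of the pattern $x$ under the side conditions
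$$y_1\cdots y_n=v,\qquad [y_i,t]=\varepsilon,\qquad [y_i,xd_i^{-1}]=\varepsilon\qquad(1\le i\le n,\ t\in T).$$
It contains each $d_j$: let $y_j=v$ and let the other $y_i$ be $\varepsilon$. So this language is $G$. As $v$ was arbitrary, for every finite $T$ and every $g\in G$,
$$C(T)=C(T\cup\{gd_1^{-1}\})\cdots C(T\cup\{gd_n^{-1}\}).$$

Let $B_r$ be the ball of radius $r$ with respect to a finite symmetric generating set. Starting from $G=C(\emptyset)$, apply the last equation to all factors, once for each $g\in B_n$. This shows that $G$ is generated by elements $y$ with the following property: for every $g\in B_n$, there is $d\in D$ such that $y$ commutes with $gd^{-1}$, that is, $y^g=y^d$.

For such a $y$, the sets $O_r=\{y^g\colon g\in B_r\}$ form an ascending chain with $|O_0|=1$ and $|O_n|\le n$. So $O_r=O_{r+1}$ for some $r<n$, and this set is the whole conjugacy class of $y$. Hence the centraliser of $y$ has finite index. Finitely many such $y$ generate $G$, and the centre is the intersection of their centralisers. ☐

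**Corollary 17.** *Let $G$ be a finitely generated linear, virtually soluble or hyperbolic group without a subgroup isomorphic to $\mathrm{UT}_3(\mathbb Z)$. If the centre of $G$ has finite index, then $\mathbf{Pat}(G)$ is iteratively learnable. Otherwise no learner learns it. This applies to all hyperbolic groups and to all finitely generated automatic groups.*

**Proof.** The first claim is part of Proposition 15. Suppose that some learner learns $\mathbf{Pat}(G)$. By Theorem 14, $G$ is finite-by-nilpotent. So it has a torsion-free nilpotent subgroup $N$ of finite index, and a finite normal subgroup $T$ such that $G/T$ is torsion-free nilpotent.

If $N$ were not Abelian, an element of $Z_2(N)-Z_1(N)$ and an element of $N$ not commuting with it would generate a copy of $\mathrm{UT}_3(\mathbb Z)$. So $N$ is Abelian. Then $G/T$ is torsion-free, nilpotent and virtually Abelian, and hence Abelian. Thus each generator of $G$ has at most $|T|$ conjugates, and the centre has finite index.

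Finally, hyperbolic groups do not contain $\mathbb Z^2$, and finitely generated automatic groups are virtually Abelian [14]. ☐

## 5 Learning over unitriangular groups

In a finitely generated nilpotent group the language $G$ has a tell-tale, but smaller languages may lack one. Both outcomes occur among the groups $\mathrm{UT}_n(\mathbb Z)$ of upper unitriangular integer matrices. As in the study of equations in nilpotent groups [5], patterns lead to quadratic polynomials.

**Lemma 18.** *Let $M$ be a skew-symmetric integer matrix and let $\beta,\gamma$ be integer vectors. The values of $P(s,t)=s\cdot Mt+\beta\cdot s+\gamma\cdot t$ at integer vectors form a subgroup of $\mathbb Z$.*

**Proof.** The case $M=0$ is clear. Otherwise, divide by the greatest common divisor of the coefficients. It has to be shown that $P$ then takes every value $N\in\mathbb Z$.

The elementary divisors of $M$ come in pairs. So, after separate unimodular changes of $s$ and $t$, the matrix $M$ is diagonal, its first two diagonal entries equal some $m>0$, and $m$ divides the others. Let $g$ be the greatest common divisor of $m$ and the entries of $\beta$, and let $v(t)=(Mt+\beta)/g$. No prime divides $g$ and all entries of $\gamma$. Since $P=g\,(s\cdot v(t))+\gamma\cdot t$, it suffices to find $t$ such that $\gamma\cdot t\equiv N\pmod g$ and the entries of $v(t)$ have no common prime factor.

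Let $p$ be a prime dividing $m$. The congruence has a solution modulo the $p$-part of $g$ with $v(t)\not\equiv0\pmod p$, for the following reason. If $p$ divides $m/g$, then $v(t)\equiv\beta/g\not\equiv0$ for all $t$. Otherwise $p$ divides $g$. Modulo $p$, the congruence then defines an affine hyperplane, all of whose points lift to higher powers of $p$, while the zeros of $v$ lie in an affine subspace of codimension $2$.

The Chinese Remainder Theorem gives one $t$ which works for all primes dividing $m$, and this property depends only on $t$ modulo $m$. Change $t_1$ by a multiple of $m$ so that $v_1\ne0$. Then change $t_2$ by a multiple of $m$ so that $v_2$ is divisible by no prime which divides $v_1$ but not $m$. Now no prime divides all entries of $v(t)$. ☐

**Theorem 19.** *The class $\mathbf{Pat}(\mathrm{UT}_n(\mathbb Z))$ is **Ex**-learnable for $n\le3$. For $n\ge4$, no learner learns it.*

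**Proof.** Let $E_{i,j}$ be the matrix units, $a_i=I+E_{i,i+1}$ and $z=I+E_{1,n}$. For $n\le2$, Proposition 15 applies.

Let $n=3$ and $L=L(\pi)$. Suppose first that $e(\pi)=0$. Then $\pi$ is equivalent to a constant $g$ times a product of commutators of variables and constants. If $x_j$ equals $a_1^{s_j}a_2^{t_j}$ modulo $\langle z\rangle$, the value of $\pi$ is $gz^{P(s,t)}$ with $P$ as in Lemma 18. So $L$ is a coset of a subgroup of $\langle z\rangle$.

Suppose next that $e=e(\pi)>0$. The image of $L$ modulo $\langle z\rangle$ is a coset of $e\mathbb Z^2$ in $\mathbb Z^2$. By Lemma 5, $L\langle z^e\rangle=L$. Every $e$-th power is central modulo $\langle z^e\rangle$, so Lemma 5 also gives $Lh^{e^2}=L$ for all $h$.

While all data lie in one coset of $\langle z\rangle$, the learner conjectures the least coset of a subgroup of $\langle z\rangle$ containing them. Once two data differ modulo $\langle z\rangle$, it computes the greatest common divisor $c>0$ of the coordinates of their difference in $\mathbb Z^2$. Then $e$ divides $c$. So $L$ is a union of cosets of $\langle a_1^{c^2},a_2^{c^2},z^{c^2}\rangle$, the subgroup of matrices congruent to $I$ modulo $c^2$. From then on the learner conjectures the union of the observed cosets. In both cases it converges to a correct hypothesis.

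Now let $n\ge4$. Let $s$ and $t$ denote the entries of $x$ at $(1,2)$ and $(n-1,n)$, and let $w=[x,a_2,\ldots,a_{n-2}]$. A commutator of length $n-1$ equals $I$ plus the corresponding Lie commutator of the superdiagonal parts. This gives
$$[w,a_{n-1}]=z^s,\qquad [I+E_{1,n-1},x]=z^t,\qquad [w,x]=z^{\kappa st},$$
where $\kappa=2$ for $n=4$ and $\kappa=1$ for $n>4$. Hence $\langle z\rangle$ is a pattern language, and so is $\{z^k\colon k\in S\}$ for
$$S=\{10st+3s+3t\colon s,t\in\mathbb Z\}.$$

The number $1$ is not in $S$, since $(10s+3)(10t+3)=19$ has no integer solution. On the other hand, $S$ contains the residue class of $3s$ modulo $10s+3$ for every $s$. Choose $s_1,\ldots,s_l$ such that the numbers $10s_j+3$ are distinct primes. The Chinese Remainder Theorem gives $N$ with $N+j\equiv3s_j\pmod{10s_j+3}$ for all $j$. So $S$ contains arbitrarily long intervals.

Every finite subset of $\mathbb Z$ therefore lies in a translate of $S$, and no translate is all of $\mathbb Z$. Thus $\langle z\rangle$ has no tell-tale. ☐

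## 6 Explanatory versus iterative learning

This section constructs an automatic group which separates the two criteria. The group has an infinite pattern language $W$ and pairs of large finite pattern languages which differ only inside $W$. An iterative learner that has settled on $W$ forgets the data distinguishing such a pair.

The main work is to preserve the tell-tales, and two devices serve this purpose. The finite languages are defined over a field $\mathbb F$, whereas $W$ is defined over its prime field; so they cannot approximate $W$ from inside. Furthermore, a finite quotient of the group detects whether a product of commutators has infinitely many values.

Let $\mathbb F$ be the field with $25$ elements and $\mathbb F_5$ its prime field. All algebras are over $\mathbb F$. In this section, brackets denote Lie brackets.

Let $\mathfrak p=\mathfrak p_1\oplus\mathfrak p_2\oplus\mathfrak p_3$ be the free nilpotent Lie algebra of class $3$ on $e_1,e_2$. Identify $\mathfrak p_2$ with $\mathbb F$ and $\mathfrak p_3$ with $\mathfrak p_1=\mathbb F^2$ such that, for $h,h',h''\in\mathfrak p_1$,
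$$[h,h']=\det(h,h'),\qquad[h,h',h'']=\det(h,h')\,h''.$$

Let $U=U_0\oplus U_1\oplus U_2$ be the unital associative algebra generated by $e_1,e_2,o$, subject to the relations that $o$ is central and that all products of three generators vanish. So $U_2$ has the basis consisting of the $e_ae_b$, the $e_ao$ and $o^2$. Let $V=V_1\oplus V_2\oplus V_3$ be the dual space of $U$, where $V_d=U_{3-d}^*$ and so $V_3=\mathbb F$. It is a right $U$-module via $(va)(b)=v(ab)$. A product of two non-zero elements of $U_1$ is non-zero. Hence, for all non-zero $u\in U_1$ and $a\in U_2$,
$$V_1u=V_2,\qquad V_2u=V_3,\qquad V_1a=V_3.\tag{1}$$

Let $\mathfrak q$ be the direct sum of $\mathfrak p$ and an Abelian Lie algebra with basis $o_0,o_1,\ldots$. Let $\rho_i\colon\mathfrak q\to U$ be the Lie homomorphism with $e_a\mapsto e_a$, $o_i\mapsto o$ and $o_j\mapsto0$ for $j\ne i$. Take copies $V^0,V^1,\ldots$ of $V$. Let $\mathfrak g$ be the semidirect sum of $\mathfrak q$ and the Abelian ideal $\bigoplus_iV^i$, where
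$$[v,y]=v\rho_i(y)\qquad\text{for }v\in V^i,\ y\in\mathfrak q.$$
Extend $\rho_i$ to $\mathfrak g$ by letting it vanish on every $V^j$.

The spaces $M_i=\mathbb Fo_i\oplus V^i$ are pairwise commuting ideals, and $\mathfrak g=\mathfrak p\oplus\bigoplus_iM_i$ as a vector space. Coordinates refer to these decompositions, and $\bar c$ denotes the $\mathfrak p$-coordinate of $c$. With the $o_i$ in degree one, $\mathfrak g=\mathfrak g_1\oplus\mathfrak g_2\oplus\mathfrak g_3$ is graded, and $\mathfrak g_2=[\mathfrak g_1,\mathfrak g_1]$.

A *bracket polynomial* is a linear combination of brackets of length two or three in variables and constants from $\mathfrak g$, each of which contains a variable. Its image contains $0$ and lies in $\mathfrak g_2\oplus\mathfrak g_3$.

**Lemma 20.** *Let $X$ be the image of a bracket polynomial $f\colon\mathfrak g^k\to\mathfrak g$.*

*(a) If the $\mathfrak p$-coordinate vanishes on $X$, then $X$ is finite.*

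*(b) If the $\mathfrak p_2$-coordinate vanishes on $X$, then so does the $V_2^i$-coordinate for almost all $i$.*

*(c) If some element of $X$ has a non-zero $\mathfrak p_2$-coordinate, then $X+V_2^i+V_3^i=X$ for all $i$.*

*(d) If the $\mathfrak p_2$-coordinate and the $V_2^i$-coordinate vanish on $X$, but the $\mathfrak p_3$-coordinate does not, then $X+V_3^i=X$.*

**Proof.** Using the Jacobi identity and $\mathfrak g_2=[\mathfrak g_1,\mathfrak g_1]$, write
$$f=\sum_{j<l}\alpha_{jl}[x_j,x_l]+\sum_j[x_j,c_j]+\sum_{j>l\le m}\beta_{jlm}[x_j,x_l,x_m]+\sum_{l,m}[x_l,b_{lm},x_m]+\sum_{j,\nu}[x_j,s_{j\nu},s'_{j\nu}],$$
with coefficients in $\mathbb F$ and all constants in $\mathfrak g_1$. Let $\beta_{jlm}=0$ outside the stated range. Define tensors in $\mathfrak p_1\otimes\mathfrak p_1$ and quadratic forms in $\lambda\in\mathbb F^k$ by
$$S_j=\sum_\nu\bar s_{j\nu}\otimes\bar s'_{j\nu},\qquad B_r(\lambda)=\sum_{l,m}\beta_{rlm}\lambda_l\lambda_m-\sum_{j,m}\beta_{jrm}\lambda_j\lambda_m.$$
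For $r>l\le m$, the coefficient of $\lambda_l\lambda_m$ in $B_r$ is $\beta_{rlm}$. So all $B_r$ vanish only if all $\beta_{jlm}$ do. Note also that a polynomial of degree at most $3$ over $\mathbb F$ vanishes everywhere only if it is zero.

Let $h_j$ be the $\mathfrak p_1$-coordinate of $x_j$. The $\mathfrak p_2$-coordinate of $f$ is
$$\sum_{j<l}\alpha_{jl}\det(h_j,h_l)+\sum_j\det(h_j,\bar c_j).$$
It vanishes identically iff all $\alpha_{jl}$ and $\bar c_j$ are zero. In that case the $c_j$ lie in the sum of finitely many ideals $M_i$, which proves (b).

In the same case, the $\mathfrak p_3$-coordinate vanishes identically iff all $\beta_{jlm}$, $\bar b_{lm}$ and $S_j$ are zero. To see this, consider its homogeneous parts.

- The linear part is $\sum_{j,\nu}\det(h_j,\bar s_{j\nu})\bar s'_{j\nu}$. As the determinant is non-degenerate, it vanishes iff all $S_j$ do.
- The quadratic part is $\sum_{l,m}\det(h_l,\bar b_{lm})h_m$. Suppose it vanishes. Letting only $h_l$ be non-zero gives $\bar b_{ll}=0$. Letting only $h_l$ and $h_m$ be non-zero, and linearly independent, then gives $\bar b_{lm}=0$.
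- At $h_j=\lambda_je_1+\mu_je_2$, the first coordinate of the cubic part is $-\sum_r\mu_rB_r(\lambda)$. So the cubic part vanishes iff all $\beta_{jlm}$ do.

Under the hypothesis of (a), all of $\alpha_{jl},\bar c_j,\beta_{jlm},\bar b_{lm},S_j$ are therefore zero. For almost all $i$, the projection $\mathfrak g\to\mathfrak p\oplus M_i$ maps each constant $c$ of $f$ to $\bar c$. This projection is a homomorphism, so it then maps $X$ to $0$. Hence $X$ lies in the sum of finitely many $M_i$, which proves (a).

For (c) and (d), fix any tuple $y$. Then $f(y+x)-f(y)$ is a bracket polynomial with image $X-f(y)$, and it satisfies the same hypotheses as $f$. So it suffices to show that $X$ contains $V_2^i\oplus V_3^i$ in case (c), and $V_3^i$ in case (d).

Substitute $x_j=\lambda_jo_i$ for all $j$. The value of $f$ lies in $M_i\cap(\mathfrak g_2\oplus\mathfrak g_3)=V_2^i\oplus V_3^i$. Since $V^i$ is an Abelian ideal, adding $v\in V^i$ to $x_r$ adds $v(u_r+a_r)$ to this value, where
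$$u_r=\rho_i(c_r)+\Big(\sum_{l>r}\alpha_{rl}\lambda_l-\sum_{j<r}\alpha_{jr}\lambda_j\Big)o\ \in U_1,$$
$$a_r=B_r(\lambda)\,o^2+\sum_m\lambda_m\,\rho_i(b_{rm})\,o+\sum_\nu\rho_i(s_{r\nu})\rho_i(s'_{r\nu})\ \in U_2.$$
Occurrences of $x_r$ in the third position of a bracket contribute nothing, because $o$ is central in $U$.

In case (c), some $\alpha_{jl}$ or $\bar c_j$ is non-zero. So $u_r\ne0$ for suitable $r$ and $\lambda$. By (1), $V(u_r+a_r)=V_2\oplus V_3$, as required.

In case (d), all the values just considered lie in $V_3^i$. By (1), every $u_r$ is thus $0$. Some $\beta_{jlm}$, $\bar b_{lm}$ or $S_j$ is non-zero. The three summands of $a_r$ have degrees $2$, $1$ and $0$ in $\lambda$, and the last one equals $S_r$ modulo $o$. So $a_r\ne0$ for suitable $r$ and $\lambda$. By (1), $Va_r=V_3$, as required. ☐

The Baker–Campbell–Hausdorff formula
$$x\circ y=x+y+\tfrac12[x,y]+\tfrac1{12}\big([x,y,y]+[y,x,x]\big)$$
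makes $\mathfrak g$ a group $H$ of exponent $5$ and class $3$; this is Lazard's correspondence [10]. Group commutators of length three agree with the Lie brackets, and multiplication by an element of $\mathfrak g_3$ is addition.

Let $W$ be the set of all $w\in\bigoplus_iV_3^i$ whose coordinates $w_i$ lie in $\mathbb F_5$ for $i\ge1$; the coordinate $w_0\in\mathbb F$ is unrestricted. Let $A=\bigoplus_iA_i$, where $A_0=(\mathbb Z/25)^2$ and $A_i=\mathbb Z/25$ for $i\ge1$. Define $\Gamma$ as the central product of $H$ and $A$ which identifies the subgroup of fifth powers of $A_i$ with $W\cap V_3^i$. Thus $\Gamma=HA$, the subgroup $A$ is central, and $H\cap A=W$. The group $\Gamma$ has class $3$ and exponent $25$.

**Proposition 21.** *The group $\Gamma$ is automatic and $\mathbf{Pat}(\Gamma)$ is **Ex**-learnable.*

**Proof.** The group $\Gamma$ is a semidirect product of the finite group $(\mathfrak p,\circ)$ with the restricted direct product of the finite groups $M_iA_i$. For $i\ge1$, these are copies of one group with one action of $\mathfrak p$. Code an element by listing its components, beginning with the one in $\mathfrak p$ and omitting trailing identities. An automaton which remembers the $\mathfrak p$-components can check a product letter by letter. So $\Gamma$ is automatic. By Fact 4, it remains to find tell-tales.

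If $5$ does not divide $e(\pi)$, then $L(\pi)=\Gamma$, by Lemma 5 and induction along the upper central series. Suppose that $5$ divides $e(\pi)$ and that $\varepsilon\in L(\pi)$. After multiplying the variables by constants, $\pi(\varepsilon,\ldots,\varepsilon)=\varepsilon$. Write each constant as an element of $H$ times an element of $A$. The product of the factors from $A$ then lies in $H$, so one may assume that all constants are in $H$.

On $H$, the pattern is now a bracket polynomial, as its exponent sums are divisible by $5$. The factors from $A$ of the variables contribute exactly the $e(\pi)$-th powers in $A$. Hence every pattern language which contains $\varepsilon$ and differs from $\Gamma$ has the form
$$X\quad\text{or}\quad X+W,\tag{2}$$
where $X$ is the image of a bracket polynomial.

In particular, every pattern language other than $\Gamma$ lies in a coset of the proper subgroup $\mathfrak g_2\oplus\mathfrak g_3$. So $\Gamma$ has a tell-tale with two elements. By translation, it remains to consider languages $L$ of the form (2). Finite languages are their own tell-tales. For infinite $L$, it suffices to find $g\in L$ such that only finitely many pattern languages $L'$ satisfy $\{0,g\}\subseteq L'\subseteq L$. Each such $L'$ is $X'$ or $X'+W$ for the image $X'$ of some bracket polynomial $f'$.

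*Case 1: some $g\in L$ has a non-zero $\mathfrak p_2$-coordinate.* Lemma 20(c) applies to $X'$. So $L'$ is a union of cosets of $\bigoplus_i(V_2^i\oplus V_3^i)$, which has finite index in $\mathfrak g_2\oplus\mathfrak g_3$.

*Case 2: the $\mathfrak p_2$-coordinate vanishes on $L$, but some $g\in L$ has a non-zero $\mathfrak p_3$-coordinate.* By Lemma 20(b), there is a finite set $I$ such that the $V_2^i$-coordinate vanishes on $L$ for all $i\notin I$. For these $i$, Lemma 20(d) applies to $X'$. So $L'$ is a union of cosets of $\bigoplus_{i\notin I}V_3^i$, and $L$ meets only finitely many such cosets.

*Case 3: the $\mathfrak p$-coordinate vanishes on $L$.* By Lemma 20(a), $L=X+W$ with $X$ finite. Choose $i\ge1$ such that the $M_i$-coordinate vanishes on $X$, and let $g$ be a non-zero element of $W\cap V_3^i$.

Since $X'\subseteq L$, the $V_3^i$-coordinate of $f'$ takes values in $\mathbb F_5$ only. For each tuple $x$, this coordinate of $f'(\lambda x)$ is a polynomial of degree at most $3$ in $\lambda\in\mathbb F$. If it were non-constant, it would take at least $25/3>5$ values. So the coordinate vanishes identically, and $g\notin X'$. Hence $L'=X'+W$, and $L$ contains only finitely many cosets of $W$. ☐

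The last step is the usual locking argument for iterative learners; compare Lange and Zeugmann [11].

**Proposition 22.** *No iterative learner learns $\mathbf{Pat}(\Gamma)$, even if it is non-recursive and uses an arbitrary hypothesis space.*

**Proof.** First, $W=L(x^5)$. Let $v_i\in V_1^i$ be the functional which extracts the coefficient of $e_1e_1$. For $x,y\in\mathfrak g$, the element $[v_i,x,y]$ of $V_3^i=\mathbb F$ is the product of the $e_1$-coordinates of $x$ and $y$. These brackets are group commutators and are not affected by factors from $A$.

For $n\ge1$, let $N_n=V_3^0\oplus\cdots\oplus V_3^n=\mathbb F^{n+1}$. The pattern $\prod_{i=0}^n[v_i,x_i,e_1]$ generates $N_n$. The pattern $\prod_{i=1}^n[v_i,x_i,e_1][v_0,x_i,y_i]$ generates
$$\Big\{\Big(\sum_{i=1}^na_ib_i,\ a_1,\ldots,a_n\Big)\colon a,b\in\mathbb F^n\Big\}=N_n-\{(t,0,\ldots,0)\colon t\ne0\}.$$
By translation, $N_n-\Delta_n$ is a pattern language, where
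$$\Delta_n=\{(t,0,\ldots,0,1)\colon t\in\mathbb F-\{0\}\}\subseteq W.$$

Suppose that an iterative learner learns $\mathbf{Pat}(\Gamma)$. There is a finite sequence $\sigma$ of elements of $W$ after which no datum from $W$ changes the hypothesis. Otherwise one could build a text for $W$ with infinitely many changes. Choose $n$ so large that all entries of $\sigma$ lie in $N_n$ and have last coordinate $0$.

Let $\delta$ list $\Delta_n$ and let $T$ be a text for $N_n-\Delta_n$. Then $\sigma T$ is a text for $N_n-\Delta_n$, and $\sigma\delta T$ is a text for $N_n$. The learner has the same hypothesis after $\sigma$ and after $\sigma\delta$. Being iterative, it has the same limit on both texts, a contradiction. ☐

Propositions 21 and 22 together yield the separation.

**Theorem 23.** *There is an infinitely generated automatic group $\Gamma$, nilpotent of class $3$ and of exponent $25$, such that $\mathbf{Pat}(\Gamma)$ is **Ex**-learnable but not iteratively learnable.*

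## 7 Conclusion and Future Work

| Finitely generated group $G$ | Property | Holds iff |
|---|---|---|
| Arbitrary | $\mathbf{Rel}(G)$ is learnable | the centre has finite index |
| Linear, virtually soluble or hyperbolic | $G$ has a tell-tale in $\mathbf{Pat}(G)$ | $G$ is finite-by-nilpotent |
| As in the previous row, not containing $\mathrm{UT}_3(\mathbb Z)$ | $\mathbf{Pat}(G)$ is learnable | the centre has finite index |
| $\mathrm{UT}_n(\mathbb Z)$ | $\mathbf{Pat}(G)$ is learnable | $n\le3$ |

**Table 1.** The characterisations obtained. In the first and third row, the learners can be chosen iterative.

Table 1 lists the characterisations proved for finitely generated groups. In addition, explanatory and iterative learnability of $\mathbf{Pat}(G)$ coincide for finitely generated automatic groups, but not for all automatic groups.

Two questions remain for patterns without side conditions. The first is which finitely generated finite-by-nilpotent groups have learnable pattern languages, and whether this property is decidable. By Theorem 14, an answer would complete the classification for finitely generated linear and soluble groups. The proof of Theorem 19 indicates that it depends on the integer values of polynomial maps.

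The second question is whether $\mathbf{Pat}(G)$ can be learnable for a finitely generated group which is not finite-by-nilpotent. Theorem 13 restricts such a group, but it excludes neither infinite simple groups nor residually finite $p$-groups such as Grigorchuk's group.

## References

1. Simon André and Jonathan Fruchter. Formal solutions and the first-order theory of acylindrically hyperbolic groups. *Journal of the London Mathematical Society*, 105, 2022. arXiv:2005.00216.
2. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
3. Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
4. Gilbert Baumslag, Alexei Myasnikov and Vladimir Remeslennikov. Algebraic geometry over groups I. *Journal of Algebra*, 219:16–79, 1999.
5. Moon Duchin, Hao Liang and Michael Shapiro. Equations in nilpotent groups. *Proceedings of the American Mathematical Society*, 143:4723–4731, 2015.
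6. Michael Geilke and Sandra Zilles. Learning relational patterns. *Algorithmic Learning Theory*, ALT 2011. Springer LNAI 6925:84–98, 2011.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
8. Rupert Hölzl, Sanjay Jain and Frank Stephan. Learning pattern languages over groups. *Theoretical Computer Science*, 742:66–81, 2018.
9. Michael Hull. Small cancellation in acylindrically hyperbolic groups. *Groups, Geometry, and Dynamics*, 10:1077–1119, 2016.
10. Evgenii I. Khukhro. *p-Automorphisms of Finite p-Groups.* Cambridge University Press, 1998.
11. Steffen Lange and Thomas Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.
12. Ward D. Maurer and John L. Rhodes. A property of finite simple non-abelian groups. *Proceedings of the American Mathematical Society*, 16:552–554, 1965.
13. S. Mahmoud Mousawi and Sandra Zilles. Learning erasing equal-length relational pattern languages in the limit from positive data over binary alphabets. arXiv:2610.39156, 2026.
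14. Graham Oliver and Richard M. Thomas. Automatic presentations for finitely generated groups. *Symposium on Theoretical Aspects of Computer Science*, STACS 2005. Springer LNCS 3404:693–704, 2005.
15. Denis Osin. Acylindrically hyperbolic groups. *Transactions of the American Mathematical Society*, 368:851–888, 2016.
16. Vladimir P. Platonov. The Frattini subgroup of linear groups and finite approximability. *Doklady Akademii Nauk SSSR*, 171:798–801, 1966.
17. Daniel Reidenbach. A non-learnable class of E-pattern languages. *Theoretical Computer Science*, 350:91–102, 2006.
18. Derek J. S. Robinson. A theorem on finitely generated hyperabelian groups. *Inventiones Mathematicae*, 10:38–43, 1970.
19. Derek J. S. Robinson. *A Course in the Theory of Groups.* Second edition, Springer, 1996.
20. Takeshi Shinohara. Polynomial time inference of extended regular pattern languages. *RIMS Symposia on Software Science and Engineering.* Springer LNCS 147:115–127, 1982.
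21. Alfred L. Shmel'kin. Complete nilpotent groups. *Algebra i Logika*, 6(2):111–114, 1967.
22. Bertram A. F. Wehrfritz. Frattini subgroups in finitely generated linear groups. *Journal of the London Mathematical Society*, 43:619–622, 1968.
23. Rolf Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
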